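# "Self-lifts": With tied weights, the dumbest optimizer performs Solomonoff induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Apply a two-layer network with an analytic activation, such as tanh, softplus or GELU, repeatedly to a 50-dimensional state, and read tokens off the state linearly. We prove that when the weights are uniform on $[-M,M]$, and the width and $M$ exceed fixed constants, the probability of printing a given prefix equals Solomonoff's universal prior up to constant factors. A uniformly random interpolator therefore generalizes at a rate set by the Kolmogorov complexity of the target. The size of the target's smallest feedforward network, and the time and memory its program needs, play no role.

No special feature of the architecture is responsible. We construct an open set of real-analytic maps, subject to no symmetry or other constraint, each of which is a universal computer with bounded state. For analytic perturbations, this refutes Moore's conjecture that universal computation in finite dimensions is never stable. The proof builds a machine that simulates a more accurate copy of itself without knowing its own errors.

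## 1 Introduction

To see what an architecture contributes to generalization, one can replace training by a uniformly random choice among the parameters that fit the data. Buzaglo et al. (2024) showed that this rule generalizes for quantized networks with a narrow teacher. Madhow and Wang (2026), who call it the dumbest optimizer, proved the same for continuous weights. Their rate is $\tilde O(wdWD/n)$ for a $W$-by-$D$ network, given a $w$-by-$d$ *witness* that explains the data.

These results say that functions with small networks have large volume. The literature on simplicity bias suggests something stronger, that volume is governed by the length of the shortest *program* (Valle-Pérez et al., 2019; Mingard et al., 2025). We therefore ask:

**which prior does the dumbest optimizer actually use?**

To run arbitrary programs, a network must reuse its weights for unboundedly many steps. Continuous weights then become a serious obstacle. A witness contributes volume only if it tolerates perturbations, and the tolerance in the deep lifting argument of Madhow and Wang tends to zero with depth. Moreover, a network with bounded state must keep its tape in ever finer digits. An error of fixed size seems bound to destroy all but boundedly many of them. Moore (1998) conjectured that no finite-dimensional universal computer is stable under perturbation.

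We overcome this obstacle and obtain three results.

**The prior is universal.** In a looped network of fixed width, the volume of parameters that print the prefix $z$ is $\Theta(\mathbf M(z))$, where $\mathbf M$ is Solomonoff's prior (Theorem 1).

**Programs replace witnesses.** For any $f:\{0,1\}^p\to\{0,1\}$, a uniform interpolator has risk $O(p(K(f)+p)/n)$, where $K$ is Kolmogorov complexity (Theorem 3).

**Arbitrary analytic model error is tolerated.** Every analytic map in a fixed ball around a certain polynomial map is a universal computer (Theorem 4).

**Key techniques.** Errors in the weights are static. If the same faulty operation is repeated in different coordinate systems, its errors can be made to cancel. We design a machine that does this for all of its operations, including those that organize the repetitions, while it simulates a copy of itself. We call this a *self-lift*. The copy has smaller errors and can lift itself again.

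### 1.1 Related work

Siegelmann and Sontag (1995) proved that recurrent networks with exact rational weights are Turing complete, and we use their stack encoding. Bournez et al. (2026) do this for iterated ReLU networks of width four. With bounded state and fresh noise at every step, only finite automata survive (Maass and Orponen, 1998). Graça et al. (2008) obtain robust simulations on unbounded state spaces. Cotler and Rezchikov (2024) construct a smooth universal map that tolerates errors in its initial state, and prove that structurally stable diffeomorphisms cannot be universal in their sense.

Mușat (2026) relates the minimum weight norm of constant-precision looped transformers to Kolmogorov complexity, and reports negative partial results for the full prior. Shaw et al. (2025) obtain universal description lengths from a prior designed for the purpose. Our prior is Lebesgue measure, and our network has no external memory.

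The proof borrows several ideas. Reliability through self-simulation is due to Gács (2001). Cancelling unknown static errors by conjugated repetitions comes from quantum control (Viola and Knill, 2003; Bouland and Giurgica-Tiron, 2021). The use of relations among gates follows Weil (1964), and our treatment of the controller is inspired by masking (Ishai et al., 2003).

## 2 Preliminaries

Fix $k=50$ and a measurable activation $\sigma$ that is real-analytic and non-polynomial on some interval. On input $v\in\{0,1\}^p$, a *looped network* of width $W$ computes
$$x_0=Av+a_0\in\mathbb R^k,\qquad x_{t+1}=B_2\,\sigma(B_1x_t+b),$$
where $B_1$ has $W$ rows. At time $t$ it emits the token $\arg\max Rx_t$ from $\{0,1,\diamond,\mathrm{wait}\}$. The token stream ends if there is a tie.

To obtain the *printed* bit string, delete the waits, merge runs of equal tokens, and then delete the separators $\diamond$. This is a variant of CTC decoding (Graves et al., 2006).

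The parameter vector $\theta=(A,a_0,B_1,b,B_2,R)$ has entries in $[-M,M]$. When there is no input, $\mathrm{Vol}_{W,M}(z)$ denotes the fraction of this cube whose printed string begins with $z$.

Solomonoff's prior $\mathbf M(z)$ is the probability that a universal monotone machine, fed fair bits, prints a string beginning with $z$. We use two standard facts (Li and Vitányi, 2019, Chapter 4):

- Every lower semicomputable semimeasure is $O(\mathbf M)$.
- For every computable measure $\nu$, we have $\mathbf M\ge c\,2^{-K(\nu)}\nu$.

Here $K(\cdot)$ is the length of a shortest self-delimiting program.

## 3 Looped setting

The constants $W_0,M_0,C$ depend only on $\sigma$ and the reference machine. Throughout, $W\ge W_0$ and $M\ge M_0$.

### 3.1 Sequence prediction

**Theorem 1 (The uniform prior is universal).** For every bit string $z$,
$$\mathrm{Vol}_{W,M}(z)\ \ge\ (WM)^{-CW}\,\mathbf M(z).$$
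If $\sigma$ is computable and $M$ is rational, then also $\mathrm{Vol}_{W,M}(z)\le C_{W,M}\,\mathbf M(z)$.

Given $z_1,\dots,z_{t-1}$, the dumbest optimizer draws a uniform parameter that prints these bits, and predicts the next bit it prints. Failing to print counts as a mistake.

**Corollary 2.** If the data follow a computable measure $\nu$, then
$$\sum_{t=1}^\infty\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid z_{<t})\,\big\|\,\mathrm{Vol}_{W,M}(\cdot\mid z_{<t})\big)\le K(\nu)\ln2+CW\ln(WM).$$
For a computable sequence, the same quantity bounds the expected total number of mistakes.

### 3.2 Classification

Let the label assigned to $v$ be the first printed bit. Printing nothing counts as an error.

**Theorem 3 (Generalization from a short program).** Let $f:\{0,1\}^p\to\{0,1\}$, and let $v_1,\dots,v_n$ be i.i.d. from any distribution. Draw $\hat\theta$ uniformly from the parameters that label every $v_i$ by $f(v_i)$. With probability at least $1-\delta$, the risk of $\hat\theta$ is at most
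$$\frac{C\,p\,(K(f)+p+\log M)+CW\log(WM)+\ln(1/\delta)}{n}.$$

**Example: a target with no small witness.** Let $f$ be the lexicographically first truth table computed by no feedforward ReLU network with at most $2^{p/4}$ parameters. For large $p$ it exists by counting sign patterns, and quantifier elimination finds it. Thus $K(f)=O(\log p)$. Every bound in terms of witness size is exponential in $p$, while a looped network of fixed width has risk $O(p^2/n)$.

### 3.3 Arbitrary analytic model error

**Theorem 4 (Stable universal computation).** There are a bounded open set $\Omega\subset\mathbb C^k$, a real polynomial map $F_0$, a readout $R_0$, a box $\mathcal X\subset\mathbb R^k$ and constants $\rho,c>0$ with the following property. Let $F:\Omega\to\mathbb C^k$ be holomorphic and real on real points, with $\sup_\Omega\|F-F_0\|<\rho$. Let $R$ be within $\rho$ of $R_0$.

(a) For every $z$, the initial states in $\mathcal X$ whose $F$-orbit prints $z$ as a prefix without first leaving $\Omega$ have Lebesgue measure at least $c\,\mathbf M(z)$.

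(b) For every computable sequence $\omega$ there is $x_0\in\mathcal X$ such that, for all pairs sufficiently close to $(F,x_0)$, the orbit stays in $\Omega$ forever and prints $\omega$.

The radius $\rho$ does not depend on the computation. The theorem covers any looped block that can approximate $F_0$ on $\Omega$, including one with a residual connection.

## 4 Proof Sketch

**Machines.** We work with finite flowcharts whose edges apply simple maps, called gates, to a vector. Each edge has its own unknown analytic error. One flowchart $\mathcal U$ is universal. It keeps a program in the leading digits of the vector and treats the remainder as the vector of a simulated machine (Appendix C).

**Cancellation.** Suppose first that errors depend only on the gate. We replace each gate by a longer word whose first-order error nearly vanishes (Appendix B). Gates with constant Jacobian cannot achieve this, because volume errors simply add. We therefore include the gate $x_2\mapsto e^{x_1}x_2$, which converts an error in position into an error in volume of either sign.

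**Hiding the controller.** The flowchart that executes these words has errors of its own. We split its state among several registers, so that each error term depends on only a few of them. Repeating each step over an orthogonal array of register contents then makes its error depend only on its gate (Appendix D).

**Iteration.** Together these steps make $\mathcal U$ simulate itself, with errors multiplied by an arbitrarily small factor (Appendix E). The machine performs one step of a universal computation, launches a more accurate copy of itself, and hands over its tape. The resulting displacements are summable. Program bits are read from the initial state through a Cantor set of positive measure, so uniform initial states supply fair bits, up to a constant factor (Appendix F).

## 5 Conclusion

With tied weights and an analytic activation, Lebesgue measure on a network of fixed size is a universal prior. The result concerns volume, not efficiency. The constants are enormous, the simulation has exponential slowdown, and the arithmetic is exact. The proof uses analyticity, so it does not cover ReLU or perturbations of finite smoothness.

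## A Machines

We use the norm $\|x\|=\max_i|x_i|$. A *field* is a holomorphic vector field $\sum_iX_i\partial_i$. Its pullback is $F^*X=(DF)^{-1}(X\circ F)$. For a multiset of maps, $\mathcal F^*=\sum_{F\in\mathcal F}F^*$.

**Gates.** There are three kinds.

- *Affine gates* are the transpositions of coordinates, the maps $\tau_i:x_i\mapsto x_i+1$, $\ d_i:x_i\mapsto2x_i$, $\ J_i:x_i\mapsto-x_i$, $\ e_{ij}:x_i\mapsto x_i+x_j$, and their inverses.
- *Gains* are $G^{\pm1}:x_2\mapsto e^{\pm\gamma x_1}x_2$, with $\gamma$ a real parameter near 1.
- *Marked identities* act as the identity. They are the tests $T_\pm$, the merges $I_L,I_R$ and the letters $I_0,I_1,I_\diamond$.

Words of gates are executed from left to right. Every identity between words below holds for all $\gamma$. First-order errors are computed at $\gamma=1$.

Let $U_g$ be the open unit disc for a gain, the open disc of radius $1/3$ about $\pm1$ for $T_\pm$, and $\mathbb C$ otherwise. Applying $g$ at $x$ is *legal* if $x_1\in\overline{U_g}$. It is *in the core* if also $\|x\|\le4/3$. The *cell* $\Omega_g$ is $\{\|x\|<2\}$, intersected with $\{|x_1\mp1|<2/3\}$ when $g=T_\pm$.

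**Machines.** A *machine* is a finite directed graph with a gate $g_e$ on each edge, and with in-degrees and out-degrees at most two. Two edges leaving the same state carry $T_+$ and $T_-$. Two edges entering the same state carry $I_L$ and $I_R$. Such pairs are *siblings*. A run follows the outgoing edge whose cell contains the current vector.

**Errors.** A *perturbation* $\phi$ replaces $g_e$ by $g_e\circ(\mathrm{id}+\phi_e)$. Each $\phi_e$ is bounded and holomorphic on the cell, and real on real points. We write $\|\phi\|$ for the largest sup norm.

If the gates of a word have errors $X_1,\dots,X_L$, its *first-order error* is $\sum_tF_{t-1}^*X_t$, where $F_t$ is the composition of its first $t$ gates. We denote it by $\mathrm{err}$.

A *change of gauge* assigns an affine field $\xi_q$ to each state, and subtracts $g_e^*\xi_{q'}-\xi_q$ from the error of each edge $e:q\to q'$. This is the first-order effect of the coordinate changes $\mathrm{id}+\xi_q$.

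**Simulations.** A machine *simulates* a gate-labelled graph if it provides a state $\hat q$ and an invertible real affine map $P_q$ for each state $q$, and a path $w_e:\hat q\to\hat q'$ for each edge $e:q\to q'$, such that:

- $w_e\circ P_q=P_{q'}\circ g_e$;
- $w_e$ contains a given letter exactly when $g_e$ is that letter;
- the paths of sibling tests agree until they separate at a test.

The error of a simulated edge is $P_q^*\,\mathrm{err}(w_e)$.

## B Cancellation gadgets

In this appendix errors depend only on the gate. A field over a disc $U$ is *standard* if it is an affine field plus
$$a(x_1)\partial_1+\sum_{i\ge2}\Big(b_i(x_1)+\sum_{j\ge2}c_{ij}(x_1)x_j\Big)\partial_i,$$
with coefficients holomorphic near $\overline U$. Its *curvature* is $\sup_U(|a''|+\sum_i|c_{ii}''|)$.

An *assignment* $E$ gives each gate $g$ the error $X_g+g^*X'_g$. These two fields are standard over $U_g$ for gains and tests, and affine otherwise. Let $|E|$ be the largest curvature. Nothing else about $E$ is assumed bounded. This matters because the other coefficients will be huge, and must cancel exactly.

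Put $\mu=2^{-s}$. A field is *negligible* on a compact set if it is bounded there by $\mathrm{poly}(s)\,\mu\,|E|$. A function $f(x_1)$ is *tame* if $|f''|=O(|E|)$.

### B.1 Balanced families

A field has *weight* $w$ in $x_i$ if multiplying $x_i$ by $\lambda$ pulls it back to $\lambda^w$ times itself. Consider the multisets
$$\mathcal P_i=\{\mathrm{id},J_i\},\qquad \mathcal P'_i=\{\mathrm{id}\text{ five times},\ J_id_i\text{ twice},\ J_id_i^{-1}\text{ twice}\}.$$
Both annihilate weights $\pm1$ and multiply weight 0 by their size.

Let $I$ be $[k]$ or $\{2,\dots,k\}$, and let $\mathcal P,\mathcal P'$ be the products of these multisets over $i\in I$. A field is *reducible* if, for $I=[k]$, both $\mathcal P^*$ and $\mathcal P'^*$ send it to a diagonal field $\sum_ic_ix_i\partial_i$. Affine fields are reducible.

Call $Z=X+G^*X'$ *fibered* if $X,X'$ are standard with curvature $O(|E|)$. The gain commutes with scalings of $x_2,\dots,x_k$. So $Z$ is a sum of fields with weights in $\{-1,0,1\}$ in each of these coordinates. Since $G^*\partial_1=\partial_1-x_2\partial_2$, the part of weight zero in all of them is
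$$Z_0=a(x_1)\partial_1+\sum_{l\ge2}c_l(x_1)x_l\partial_l,\qquad a,c_l\text{ tame}.\tag{1}$$

The *weak gain* $G^{ij}_\mu:x_j\mapsto e^{\gamma\mu x_i}x_j$ is $G$ conjugated by a permutation and $d_1^{-s}$. A *frame* is a word consisting of a signed permutation, then at most one weak gain, then affine gates.

**Lemma 5.** For each $r>4k$ there is a multiset $\mathcal H_r$ of $r$ frames of length $O(s)$, acting only on the coordinates in $I$ and including the identity, such that:

(a) $\mathcal H_r^*$ annihilates every field $D=\sum_{i\in I}c_ix_i\partial_i$.

(b) Uniformly in $\mu$, the frames map each ball into a larger fixed ball. For $I=[k]$, $\mathcal H_r^*$ is uniformly bounded between the corresponding sup norms.

In addition:

(c) For any frame $F$, the error of the word $FF^{-1}$ is reducible plus $O(\mu|E|(1+\|x\|)^3)$ on $\{\mu\|x\|\le1\}$. This remains true if different occurrences of a gate have different errors of the allowed form.

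*Proof.* Let $H_{ij}^\lambda$ apply $G_\mu^{ij}$, multiply the coordinates in $I$ by $\mu$, and add $\lambda$ to $x_i$. Then
$$(H_{ij}^\lambda)^*D=D-\lambda c_ix_j\partial_j+c_i\big(\lambda\mu^{-1}\partial_i-\mu x_ix_j\partial_j\big).$$
Pair this frame with a copy preceded by negation of all coordinates in $I$. The pair sends $D$ to $2D-2\lambda c_ix_j\partial_j$.

Order $I$ cyclically, put $\ell=|I|$, and let $\Sigma D=\sum_ic_ix_{i+1}\partial_{i+1}$. Take the following frames:

- the pairs for $H^{\ell}_{i,i+1}$, $i\in I$;
- the pairs for $H^{r/2-\ell}_{i,i-1}$, $i\in I$, each preceded by the permutation whose pullback is $\Sigma$;
- $r-4\ell$ identities.

On diagonal fields their sum is
$$(2\ell-2\ell\Sigma)+\Sigma\big(2\ell-(r-2\ell)\Sigma^{-1}\big)+(r-4\ell)=0.$$
This proves (a).

The first claim in (b) is immediate. For a bounded field $Y$, Cauchy's estimate gives $(H_{ij}^\lambda)^*Y=\mu^{-1}Y(\lambda e_i)+O(\|Y\|)$. The constant term cancels within each pair, which proves the second claim.

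In (c), the error is affine if $F$ has no gain. Otherwise it is $L^*Z$ with $Z$ fibered, where $L$ is a signed permutation followed by multiplication of $x_1$ by $\mu$. Replace $a$ and $c_l$ in (1) by their Taylor polynomials of degree one at 0. This changes $L^*Z$ by the stated amount. It leaves $Z_0$ with only weights $-1,0,1$ in $x_1$, so the modified $Z$ is reducible. Finally, $L^*$ preserves reducibility. ∎

Let $\mathcal F$ consist of the frames of $\mathcal H_{256}$ followed by elements of $\mathcal P$. Define $\mathcal F'$ likewise from $\mathcal H_{243}$ and $\mathcal P'$. Their sizes are powers of 2 and 3 respectively. For $I=[k]$, both annihilate reducible fields. For $I=\{2,\dots,k\}$ we write $\mathcal F_\perp$ for the first family. Its frames do not involve $x_1$, so
$$\mathcal F_\perp^*Z=|\mathcal F_\perp|\,a(x_1)\partial_1\tag{2}$$
for fibered $Z$. Equation (2) also holds for any field of the shape (1), tame or not.

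**Lemma 6 (Negation).** Let $w$ be an identity word that is legal on a sufficiently large ball, with error reducible plus negligible. Then some identity word of length $O(|w|+s)$ has error $-\mathrm{err}(w)$ plus a negligible field.

*Proof.* Let $N(w)$ concatenate the words $FwF^{-1}$ over $F\in\mathcal F$, omitting one copy of the identity. Put $Y=\mathrm{err}\,N(\emptyset)$. Then
$$\mathrm{err}\,N(w)=Y+(\mathcal F^*-1)\,\mathrm{err}(w),$$
which is $Y-\mathrm{err}(w)$ up to a negligible field, by Lemma 5(a,b).

By Lemma 5(c), $Y$ is itself reducible plus negligible. So $N\big(N(\emptyset)N(\emptyset)\big)$ has error $Y-2Y$ up to a negligible field. Concatenate this word with $N(w)$. ∎

### B.2 Realizable fields

Let $U$ be one of the sets $U_g$. A field $X$ over $U$, linear in $E$, is *realizable* if the following holds. For every compact subset of $U\times\mathbb C^{k-1}$ and all large $s$, some identity word of length $\mathrm{poly}(s)$, independent of $E$ and legal on that set, has error $X$ plus a negligible field. Write $X\equiv Y$ if both $X-Y$ and $Y-X$ are realizable.

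We repeatedly use a closure rule. Suppose $Y$ differs negligibly from a sum of $\mathrm{poly}(s)$ terms $F^*X$, where:

- the fields $X$ come from a finite set of realizable fields;
- the frames $F$ have length $\mathrm{poly}(s)$ and, for large $s$, map each compact subset of $U\times\mathbb C^{k-1}$ into a fixed one.

Then $Y$ is realizable. For each term, run $F$, then a word for $X$ at polynomially higher precision, then $F^{-1}$. Cancel the error of $FF^{-1}$ by Lemmas 5(c) and 6.

**Lemma 7.** Let $f=f(x_1)$, and let $\lambda$ be any dyadic rational.

(a) If $f\partial_l$ is realizable for some $l\ge2$, so are $\lambda f\partial_j$ and $\lambda fx_j\partial_j$ for all $j\ge2$.

(b) If $f$ is tame, and $f\partial_1$ or $f\partial_3$ is realizable, so is $\lambda f\partial_1$.

(c) If a fibered field $Z$ is realizable, so is $-Z$.

*Proof.* (a) Permutations, scalings, sign changes and sums give $\lambda f\partial_j$. For $l\ne j$, apply $G_\mu^{lj}$ and then multiply $x_l$ by $\mu$. This frame pulls $f\partial_l$ back to $\mu^{-1}f\partial_l-fx_j\partial_j$. Add the pullback under multiplication of $x_l$ by $-\mu$, which is $-\mu^{-1}f\partial_l$.

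(b) The map
$$L:(x_1,x_3)\mapsto\big(x_1+\mu x_3,\ (\lambda-1)x_1+\lambda\mu x_3\big)$$
is a scaling followed by two shears. By Taylor's theorem, up to negligible fields,
$$(1+J_3^*)L^*(f\partial_1)=2\lambda f\partial_1+2(1-\lambda)f'x_3\partial_3,$$
$$(1+J_3^*)L^*(f\partial_3)=-2f\partial_1+2f'x_3\partial_3.$$
Apply (2), and recall that $|\mathcal F_\perp|$ is a power of 2. The first formula gives every dyadic multiple of $f\partial_1$. The second reduces the case of $f\partial_3$ to the first.

(c) By (2) and (b), the field $-\mathcal F_\perp^*Z$ is realizable. Add $F^*Z$ for all $F\in\mathcal F_\perp$ except one copy of the identity. ∎

### B.3 Self-correcting words

Put $\dot g=\pm x_1x_2\partial_2$ for $g=G^{\pm1}$, and $\dot g=0$ for other gates. This is the error caused by changing $\gamma$.

**Proposition 8.** There are an affine field $\xi$ and a scalar $\beta$, both linear in $E$, such that every gate satisfies
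$$\mathrm{err}(g)\equiv g^*\xi-\xi+\beta\dot g\quad\text{over }U_g.$$
The realizing words use only affine gates, gains and $g$.

*Proof.* **Marked identities.** Such a gate is itself an identity word with fibered error. Lemma 7(c) applies.

**Affine gates.** Let $\mathcal N$ be the set of linear forms $f$ in $E$ for which $f\partial_3$ is realizable over $\mathbb C$ using affine gates and gains. By Lemma 7(a), $\mathcal N$ is a $\mathbb Z[1/2]$-module. Every affine field with coefficients in $\mathcal N$ is realizable, by that lemma, permutations, and the identity $(e_{ij}^*-1)(x_i\partial_i)=x_j\partial_i$.

Let $X=Cx+b$ be the error of an identity word of affine gates. Lemma 6 gives $X\equiv0$. With $J=-\mathrm{id}$, it follows that
$$(\tau_j^*-1)X=Ce_j\equiv0,\qquad(1-J^*)X=2b\equiv0.$$
Applying $1-J_i^*$ shows that all coefficients of $X$ lie in $\mathcal N$. Hence, to first order and modulo $\mathcal N$, the perturbed affine gates satisfy every relation of the exact gates. We now compute in that quotient.

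1. The relation $J^2=\mathrm{id}$ forces the linear part of the error of $J$ to vanish. Conjugating all gates by a translation removes its constant part.
2. The relation $(J\tau_i)^2=\mathrm{id}$ now forces the error of $\tau_i$ to be constant. Conjugating by a linear map makes every $\tau_i$ exact and keeps $J$ exact.
3. A linear gate commutes with $J$, so its error has no constant part. It conjugates each $\tau_i^2$ to a prescribed integer translation, so its error has no linear part.

The two conjugations define $\xi$. Subtract $g^*\xi-\xi$ from the error of every gate, which does not affect identity words. From now on we insert corrections next to the affine gates of any fixed word, and treat these gates as exact.

**Gains.** Let $Z$ and $Z'$ be the errors of $G$ and $G^{-1}$. The word $GG^{-1}$ has fibered error, so $Z+G^*Z'\equiv0$ by Lemma 7(c).

If an affine gate $A$ fixes $x_1$ and commutes with $G$, the word $AGA^{-1}G^{-1}$ shows that $A^*Z-Z$ is realizable. The same holds for $A^{-1}$, so $A^*Z\equiv Z$. We use this three times.

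1. The operator $\prod_{l\ge2}\big(5-2d_l^*-2(d_l^{-1})^*\big)$ has coefficient sum 1 and sends $Z$ to $Z_0$. Hence $Z\equiv Z_0$, in the notation of (1).
2. Taking $A=\tau_l$ with $l\ge3$ gives $c_l\partial_l\equiv0$. So $c_lx_l\partial_l\equiv0$ by Lemma 7(a).
3. Taking $A=e_{31}$ now gives $a\partial_3\equiv0$. So $a\partial_1\equiv0$ by Lemma 7(b).

Thus $Z\equiv c(x_1)x_2\partial_2$ with $c=c_2$ tame.

Finally, $G$ is the square of $G^{12}_{1/2}$. This relation realizes $h(x_1)x_2\partial_2$, where $h(z)=2c(z/2)-c(z)$. Lemma 7(c) and the operator $\tau_2^*-1$ give $h\partial_2\equiv0$. Since $h(0)=c(0)$ and $h'(0)=0$, telescoping yields
$$\sum_{i=0}^{s-1}2^ih(2^{-i}z)-2^sh(2^{-s}z)=c'(0)z-c(z)+O(\mu|E|).$$
Each term on the left, times $\partial_2$, is a pullback of $h\partial_2$ by a diagonal contraction. By the closure rule and Lemma 7(a), $Z\equiv\beta x_1x_2\partial_2$ with $\beta=c'(0)$.

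The same argument applies to $G^{-1}$, with some scalar $\beta'$ in place of $-\beta$. The word $GG^{-1}$ with both gates corrected then realizes $(\beta+\beta')x_1x_2\partial_2$. By Lemma 7(c) this field is $\equiv0$, so we may take $\beta'=-\beta$. ∎

## C The interpreter

### C.1 Compiling a Turing machine

Consider a Turing machine that can also apply gates to an *inner vector* $X$ and branch on tests. Represent its tape by two binary stacks, using a block code with a bottom marker. Store the stacks on two coordinates other than 1 and 2.

Pushing a bit on coordinate $i$ is $x_i\mapsto x_i/4\pm1$. It maps the disc of radius $4/3$ into itself, and to within $1/3$ of $\pm1$. To pop, transpose coordinates $i$ and 1, test, transpose back, and undo the push. A stack can be moved to another coordinate by popping and pushing, twice to preserve its order.

To apply a gate to $X$, move the stacks off the coordinates it involves, apply it, and move them back. After inserting merges, we obtain a machine. Its run stays in the cores whenever the inner gates are applied in their cores.

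If the tape has length at most $S$, the machine's vector is always a translate of $\Lambda_0X$. Here $\Lambda_0$ is a permutation times a diagonal matrix with entries in $[2^{-O(S)},1]$. Let $\psi$ be the error of one edge, pulled back to $X$. It is holomorphic within distance $1/3$ of the points visited, and Cauchy's estimates give
$$\|\psi\|\le2^{O(S)}\|\phi\|,\qquad|\partial_1^2\psi_1|+|\partial_1^2\partial_i\psi_i|=O(\|\phi\|).\tag{3}$$
The second bound holds because the scale factors cancel in $\partial_i\psi_i$.

Our machine $\mathcal U$ is compiled from one fixed Turing machine with two routines: the interpreter below and the launcher of Appendix F.

### C.2 Register programs

A *register program* has a finite control, 16 finite-valued registers and a data vector $x$. A step either applies a gate to $x$, or reads and rewrites one register. Its *size* is the number of control states plus the number of register values. A function of the register contents is *local* if it is a sum of functions of at most four registers each.

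**Lemma 9.** For every register program of size at most $t$, there is a simulation by $\mathcal U$ with these properties on legal data with $\|x\|\le2^t$.

- The simulating paths stay in the cores.
- A step with gate $g$ has error $Y+g^*Y'+O(2^{-t}\|\phi\|)$. For a register access, $g$ is the identity.
- The fields $Y,Y'$ are linear in $\phi$. For gains and tests they are standard, with curvature $\mathrm{poly}(t)\|\phi\|$. Otherwise they are affine.
- Given the control state and the value or test outcome read, $Y$ and $Y'$ are local functions of the registers.

*Proof.* Between steps, the tape holds only the program, its control state, and an integer $h$ in binary. Put $\kappa=2^{-h}$. The inner vector is
$$X=\kappa^3u+\kappa^7x.$$
The vector $u$ holds the registers on 16 coordinates other than 1 and 2. Each value is coded as the result of $O(\log t)$ pushes applied to 0.

The tape length is $S=\mathrm{poly}(t)+O(\log h)$, and a step will use $\mathrm{poly}(t,h)$ edges. We can therefore choose $h=\mathrm{poly}(t)$ so that $\mathrm{poly}(h)\,2^{O(S+t)}\kappa\le2^{-t}$.

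The steps are implemented as follows.

- *Access.* Multiply the register's coordinate by $\kappa^{-3}$, pop its bits onto the tape, and rescale. Writing is the reverse.
- *Linear gate.* Move registers off the coordinates involved, one at a time, erasing each value from the tape afterwards. Apply the gate and move them back.
- *Translation $\tau_i$.* Choose a free coordinate $j$. Add $\kappa^3$ to $X_j$ by conjugating $\tau_j$ with a scaling. Add $\kappa^4X_j$ to $X_i$ by conjugating $e_{ij}$ with a scaling of $X_j$. Subtract $\kappa^3$ from $X_j$, and then subtract $\kappa^4X_j$ from $X_i$. The net effect adds $\kappa^7$ to $X_i$.
- *Gain or test.* Multiply $X_1$ by $\kappa^{-7}$, apply the gate, and scale back.

Merges and letters are applied directly. Fifty coordinates leave room for all these moves, and every gate is applied in its core.

For steps other than gains and tests, the inner vector always has the form $o+\kappa^3v+\Lambda x$. The vector $v$ lists the registers not being accessed. The other quantities, and the sequence of edges during an access, depend only on the accessed register. Up to factors $\mathrm{poly}(t)$, the singular values of $\Lambda$ lie all in $[\kappa^{11},\kappa^7]$ or all in $[\kappa^7,\kappa^4]$.

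An edge contributes $\Lambda^{-1}\psi(o+\kappa^3v+\Lambda x)$. Expand this to degree one in $x$ and degree three in $v$. Both $\|\Lambda^{-1}\|\|\Lambda\|^2$ and $\|\Lambda^{-1}\|\kappa^{12}$ are at most $\mathrm{poly}(t)\kappa$. So the remainder is at most $2^{O(S+t)}\kappa\|\phi\|$. Each retained term is affine in $x$ and depends on at most four registers.

For a gain or test, the inner vector is $(\zeta x_1,X')$, where $\kappa^7\le\zeta\le1$ and $X'=\kappa^3v+\kappa^7x'$. Primes denote coordinates $2,\dots,k$. Edges after the gate are expressed in the new data coordinates and contribute to $Y'$.

For $i\ge2$, expand $\kappa^{-7}\psi_i(\zeta x_1,X')$ in $X'$. Keep the terms of degree at most two in $v$ alone, and the terms linear in $x'$ alone. In particular $c_{ii}(x_1)=\partial_i\psi_i(\zeta x_1,0)$.

For $i=1$, let $z_0$ be the centre of $U_g$. Then
$$\zeta^{-1}\psi_1(\zeta x_1,X')=\zeta^{-1}\psi_1(\zeta x_1,0)+\zeta^{-1}\big[\psi_1(\zeta z_0,X')-\psi_1(\zeta z_0,0)\big]+O(\|\psi\|\,\|X'\|).$$
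The first term is $a(x_1)$. Expanding the bracket as before gives a local affine field. The remainders are again at most $2^{O(S+t)}\kappa\|\phi\|$. By (3), each edge contributes curvature $O(\|\phi\|)$. Sum over the edges. ∎

## D Hiding the controller

**Proposition 10.** For every machine $\mathcal A$ of size at most $t$, there are a simulation by $\mathcal U$ and an assignment $E$, linear in $\phi$, with $|E|\le\mathrm{poly}(t)\|\phi\|$, such that the following holds on legal data with $\|x\|\le2^t$. The simulating paths stay in the cores. After a change of gauge, each edge has the error that $E$ gives its gate, up to $O(2^{-t}\|\phi\|)$.

*Proof.* We build a register program of size $\mathrm{poly}(t)$ and apply Lemma 9 at a polynomially larger precision. The frames of Appendix B are used with $\mu=2^{-Ct}$, for a large constant $C$. All remainders then total $O(2^{-t}\|\phi\|)$, and we omit them.

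**Designs.** Any four coordinates are uniformly distributed on
$$O_j=\{u\in\mathbb Z_m^5:\ u_1+\dots+u_5=j\}.$$
So the sum of a local function over $O_j$ does not depend on $j$. Taking unions of $\alpha$ copies over disjoint alphabets gives a *design*: $m$ disjoint sets of size $\alpha m^4$ with the same property.

Let $r_+$ be a power of 3 and $r_-$ a power of 2. Using moduli that are powers of 3 and 2, Bézout's identity gives two designs with set sizes $N_\pm$ such that
$$r_+N_+-r_-N_-=1.\tag{4}$$
These sizes are polynomial in $r_\pm$ and the number of sets required.

**Wrapping a routine.** Let $\pi$ be a permutation of the contents $y$ of six registers. Suppose routines $\mathsf R^\pm$ apply $\pi^{\pm1}$ and leave the data unchanged. Let $\mathcal G_\pm$ be multisets of $r_\pm$ frames. Give each frame its own set from a design on five new counter registers, with sizes as in (4).

Call $\mathsf R^+,\mathsf R^-,\dots,\mathsf R^+$ alternately, once for each pair consisting of a frame and one of its counter codes. Before a call, apply the frame and write the code. After it, read and clear the code, which tells the control where to resume, and undo the frame. All calls share the same two copies of $\mathsf R^\pm$. The net effect is $\pi$.

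Every call of $\mathsf R^+$ starts from $y$, and every call of $\mathsf R^-$ starts from $\pi y$. Their errors are local in the counters. Hence the calls contribute
$$\mathcal G_+^*\bar X_++\mathcal G_-^*\bar X_-,$$
where $\bar X_\pm$ is the error of $\mathsf R^\pm$ summed over one set of its design. The remaining steps, the *overhead*, never branch on the six registers. So their errors are local functions of $y$ or of $\pi y$. Exchanging $\mathsf R^+$ and $\mathsf R^-$ gives a wrapped routine for $\pi^{-1}$.

**A jump with local error.** Start with table lookups for $\pi^{\pm1}$. Their errors are affine but depend arbitrarily on $y$. Wrap them with $(\mathcal F',\mathcal F)$. The calls contribute zero, and the overhead is reducible by Lemma 5(c).

Wrap the result again with $(\mathcal P',\mathcal P)$, taking $I=[k]$. This turns the first overhead into a diagonal field, and the second overhead is affine. We obtain a routine on 16 registers that applies $\pi$ with error
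$$Y(y)+Y'(\pi y),\qquad Y,Y'\text{ affine and local}.\tag{5}$$

**Codes.** Expand each edge of $\mathcal A$ into a path, and give every edge of that path a five-register code.

- An affine gate or gain $g$ becomes $g(g^{-1}g)^{N_-}$, using (4) with $r_\pm=1$. The forward edges receive the codes of one design set. The backward edges receive those of one set from the other design.
- A marked identity $g$ becomes $g^{m^4}$, with the codes of one set $O_j$.

Different edges of $\mathcal A$ use different sets, and different gates use disjoint alphabets, with one exception. For $T_-$, use the sets of $T_+$ with the nonzero symbols of the first four registers renamed. Treat $I_R$ and $I_L$ in the same way. Give siblings the same index $j$, and all other such edges distinct indices. Sibling paths then share exactly the code $(0,0,0,0,j)$. Place it first on the paths of tests and last on the paths of merges.

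**The main loop.** Represent a state of the expanded machine by $(c,o)$, the code and test outcome of its incoming edge. The outcome is blank for non-tests, and a state with no incoming edge gets a fresh code. Let $\pi$ send $(c,o)$ to $(c',\iota)$, the code and instruction of the next edge. Both tests count as the same instruction.

Sibling tests differ in outcome, and sibling merges differ in instruction. So $\pi$ is well defined and injective, and we extend it to a permutation. The program repeats four actions: apply the jump (5), read and clear $\iota$, execute the gate, and write its outcome.

Change gauge by $\xi_{(c,o)}=-Y(c,o)$. The error of each expanded edge is then a local function of its own code, and this function is determined by its gate. Summing over design sets removes the dependence on the code. The result defines $E$, and Lemma 9 bounds its curvature. ∎

## E Self-lifts

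Write $\mathcal U(\gamma,\phi)$ for $\mathcal U$ with gain parameter $\gamma$ and perturbation $\phi$.

**Proposition 11.** For every $\epsilon>0$ there are a simulation of $\mathcal U$ by itself and constants $\rho_\epsilon,C_\epsilon$ with the following property. If $|\gamma-1|,\|\phi\|\le\rho_\epsilon$, there are $\gamma'$, $\phi'$ and real affine maps $\tilde P_q$, all continuous in $(\gamma,\phi)$, with
$$\|\phi'\|\le\epsilon\|\phi\|,\qquad|\gamma'-\gamma|+\|\tilde P_q-P_q\|\le C_\epsilon\|\phi\|.$$
For every edge $e:q\to q'$ and every $x$ in its cell, the run of $\mathcal U(\gamma,\phi)$ from $(\hat q,\tilde P_qx)$ follows $w_e$. It ends at $\tilde P_{q'}x'$, where $x'$ is the image of $x$ under the edge $e$ of $\mathcal U(\gamma',\phi')$.

*Proof.* Enlarge each cell to a compact set, replacing the radii 2 and $2/3$ by 3 and $3/4$. We first rewrite the gates as words that are legal on these sets.

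Replace $G$ by $(G^{12}_{1/4})^4$, and similarly for $G^{-1}$.

For tests, Runge's theorem gives a polynomial $Q$ with dyadic coefficients such that $|Q(e^{z/4})\mp1|<1/8$ whenever $|z\mp1|\le3/4$. The map
$$x_2\mapsto x_2/32+Q(e^{\gamma x_1/4})$$
is a word, because conjugating a translation of $x_2$ by a power of $G^{12}_{1/4}$ adds one monomial of $Q$. Apply this word, transpose coordinates 1 and 2, test, and undo the first two operations. This is legal for $\gamma$ near 1.

Next, attach to every gate the correcting identity word from Proposition 8, at precision $s$. Place it after a test and before any other gate. We obtain a machine of size $\mathrm{poly}(s)$. Its data, and the derivatives of its partial words and their inverses, are bounded by $2^{\mathrm{poly}(s)}$. Apply Proposition 10 with a sufficiently large $t=\mathrm{poly}(s)$.

The composite is a simulation of $\mathcal U$ by $\mathcal U$ whose paths, started from the enlarged cells, stay in the cores. Since $|E|\le\mathrm{poly}(s)\|\phi\|$, the error of the edge $e$ is
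$$g_e^*\xi_{q'}-\xi_q+\beta\dot g_e+O\big(\mathrm{poly}(s)2^{-s}\|\phi\|\big).$$
Here $\xi_q$ and $\beta$ are real and depend linearly and boundedly on $\phi$. Fix $s$ so that the last term is at most $\epsilon\|\phi\|/2$.

Set $\tilde P_q=P_q\circ(\mathrm{id}+\xi_q)$ and $\gamma'=\gamma+\beta$. Cores lie compactly inside cells, so the perturbed paths are defined for small $\phi$ and depend holomorphically on $(\gamma,\phi)$. The conjugacy in the statement then defines $\phi'$. It vanishes when $\phi=0$, because our word identities hold for every $\gamma$. Taylor's theorem gives
$$\|\phi'\|\le\big(\epsilon/2+C_\epsilon|\gamma-1|+C_\epsilon\|\phi\|\big)\|\phi\|.$$
Choose $\rho_\epsilon$ small. ∎

## F Proofs of main results

### F.1 The host and the launcher

**Comparisons.** Let $y\in[0,1]^k$, and let $\vartheta\in[0,1]$ and $\eta>0$ be dyadic. The following word determines the sign of $y_i-\vartheta$ whenever $|y_i-\vartheta|\ge\eta$.

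Put $(y_i-\vartheta)/4$ in coordinate 1. Take a dyadic polynomial $Q$ within $1/4$ of $\mathrm{sign}(w-1)$ on $\{w\in[1/2,2]:|w-1|\ge\eta/16\}$. Apply $x_2\mapsto x_2/16+Q(e^{\gamma x_1})$, transpose coordinates 1 and 2, test, and undo everything. This word is computable from $(i,\vartheta,\eta)$. Executing it at a small scale, as in Lemma 9, keeps it in the cores.

**The host.** Let $I_\emptyset=[0,1]$. Obtain $I_{\pi0}$ and $I_{\pi1}$ by deleting the open middle fraction $4^{-|\pi|-1}$ of $I_\pi$. Then $|I_\pi|\ge2^{-|\pi|-1}$.

The *host* is a universal monotone machine with inner vector $y$. It obtains each program bit by one comparison on $y_1$, so it reads $\pi$ whenever $y_1\in I_\pi$. We also allow a separate class of programs, selected by the first bit, to request comparisons on $y_2$. This changes $\mathbf M$ by at most a constant factor in the lower bounds below. The host prints a bit $b$ with the gates $I_bI_\diamond$. Each host step applies at most one gate.

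**The launcher.** The launcher starts in a state $q_0$. At stage $j$, its tape holds the host's configuration after $j$ steps and a fixed text describing $\hat q_0$ and $P_{q_0}$. It does four things:

1. It performs one host step.
2. It applies to the inner vector the pushes that encode the tape for stage $j+1$.
3. It applies the inner part $x\mapsto\kappa^3u+\kappa^7x$ of $P_{q_0}$.
4. It replaces its own tape by the interpreter's tape and enters $\hat q_0$.

The self-simulation enters only through the text on the tape. In particular, $\mathcal U$ does not depend on $\epsilon$.

Let $v_j$ be the path of stage $j$. Let $\Gamma_j$ apply the gates of the first $j$ host steps and then push the tape for stage $j$. By construction,
$$v_j\circ\Gamma_j=P_{q_0}\circ\Gamma_{j+1}.\tag{6}$$

**Lemma 12.** For a suitable $\epsilon$ there are $\rho>0$ and decreasing radii $\delta_j\le1$ such that the following holds whenever $\|\phi\|\le\rho$. Let $Y\subset[0,1]^k$ be a box on which the first $m\le\infty$ host steps are legal and have constant test outcomes. Then there are maps $\Theta_j$, $j<m$, determined by $\phi$ and these outcomes, with
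$$\|\Theta_j-\mathrm{id}\|_{C^2}\le10^{-4}\,16^{-j}\delta_j$$
on the $\delta_j$-neighbourhood of $Y$. Suppose $y_{j+1}=\Theta_jy_j$, and $y_j$ lies in that neighbourhood for all $j<m$. Then the run of $\mathcal U(1,\phi)$ from $(q_0,\Gamma_0y_0)$ begins by printing what the host prints in those steps.

*Proof.* Iterating Proposition 11 gives $(\gamma_j,\phi_j)$ with $\|\phi_j\|\le\epsilon^j\rho$. The parameters converge, with $|\gamma_j-\gamma_\infty|\le C_\epsilon\epsilon^j\rho$. Use $\gamma_\infty$ in the exact gates of (6).

At stage $j$ the tape has length $O(j)+C_\epsilon$. So $v_j$ has $C_\epsilon\,\mathrm{poly}(j)$ edges. Each vector along it is obtained from $y$ by $O(j)+C_\epsilon$ gates, all applied at bounded points. These maps and their inverses therefore have derivatives at most $C_\epsilon C^j$ on complex neighbourhoods of radius $C_\epsilon^{-1}C^{-j}$, where $C$ does not depend on $\epsilon$.

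Conjugate each perturbed edge by these maps and compose. In $\mathcal U(\gamma_j,\phi_j)$, equation (6) becomes
$$\tilde v_j\circ\Gamma_j=\tilde P_{q_0}\circ\Gamma_{j+1}\circ\Theta_j,\qquad\|\Theta_j-\mathrm{id}\|\le C_\epsilon(C\epsilon)^j\rho,$$
with a larger $C$ that is still independent of $\epsilon$. Take $\delta_j$ proportional to $C^{-j}$. Cauchy's estimates give the $C^2$ bound once we choose $\epsilon$ small and then $\rho$ small.

After stage $j$, the machine $\mathcal U(\gamma_j,\phi_j)$ simulates the run of $\mathcal U(\gamma_{j+1},\phi_{j+1})$ from $(q_0,\Gamma_{j+1}y_{j+1})$. Hence the original run follows
$$v_0\,w(v_1)\,w^2(v_2)\cdots,$$
where $w$ is the substitution $e\mapsto w_e$. This substitution only repeats letters and inserts edges without letters. It therefore preserves the printed string. ∎

For finite $m$, the contraction mapping theorem defines
$$\Psi_m=\Theta_0^{-1}\circ\dots\circ\Theta_{m-1}^{-1}$$
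on $Y$. The intermediate points at stage $j$ stay within $\delta_j/2$ of $Y$. Summing the bounds of Lemma 12 gives $\|D\Psi_m-I\|\le1/2$, $\det D\Psi_m\ge1/2$ and $\|D^2\Psi_m\|=O(1)$.

### F.2 Proof of Theorem 4

Assign each state $q$ of $\mathcal U$ an offset $o_q\in\mathbb R^k$. The first coordinates are distinct multiples of 20. Among coordinates 2 to 5, put 100 in the one naming the token of $q$, and 0 in the others. That token is the letter on the outgoing edge if there is one, and "wait" otherwise. Let $R_0$ select these four coordinates.

Let $\Omega$ be the union of the translated cells. On the cell of $e:q\to q'$, define the exact map by $x\mapsto o_{q'}+g_e(x-o_q)$, with $\gamma=1$.

The cells project to discs with disjoint closures in the first coordinate. By Runge's theorem, their indicator functions are uniform limits of real polynomials. The gates are entire, so the exact map is such a limit too. Take $F_0$ to be a sufficiently close approximation. Every $F$ near $F_0$ then acts as a machine $\mathcal U(1,\phi)$ to which Lemma 12 applies, and every $R$ near $R_0$ reads the correct tokens.

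(a) The minimal programs $\pi$ that print $z$ as a prefix without consulting $y_2$ form a prefix-free set, with $\sum_\pi2^{-|\pi|}\ge c\,\mathbf M(z)$. For each one, take $Y=I_\pi\times[0,1]^{k-1}$, and let $m$ be the time at which $z$ has been printed. Every initial state in $o_{q_0}+\Gamma_0\Psi_m(Y)$ prints $z$. Since $\Gamma_0$ is a fixed invertible affine map, this set has measure at least $c\,2^{-|\pi|}$. The sets for different $\pi$ are disjoint, because their runs separate at a test. Sum over $\pi$.

(b) Take a program $\pi$ that prints $\omega$ without further comparisons. Use the same $Y$ and $m=\infty$. Choose $j$ so that the total displacement from stage $j$ onwards is less than half the inradius of $Y$. Start from the image under $\Psi_j$ of the centre of $Y$. The hypothesis of Lemma 12 holds. It holds for all nearby $(F,x_0)$ as well, because $y_0,\dots,y_j$ depend continuously on them. ∎

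### F.3 Proofs of Theorem 1 and Corollary 2

We approximate $F_0$ by a standard argument (Pinkus, 1999). Choose $b_0$ at which $\sigma$ is analytic and no derivative vanishes. Uniformly on bounded subsets of $\mathbb C^k$,
$$(u\cdot x)^m=\lim_{\eta\to0}\frac{1}{\sigma^{(m)}(b_0)\,\eta^m}\sum_{j=0}^m(-1)^{m-j}\binom mj\,\sigma(b_0+j\eta\,u\cdot x).$$
Powers of linear forms span the polynomials. So a network with $W_0$ neurons lies within $\rho/4$ of $F_0$ on $\Omega$. All parameters in a fixed small box around it give maps within $\rho/2$.

For each additional neuron, restrict the incoming weights to a fixed small interval about 0, and the bias to one about $b_0$. Restrict its outgoing weights to $[-c/W,c/W]$. Together with a small box about $R_0$, this gives a fraction at least $(WM)^{-CW}$ of the parameters $(B_1,b,B_2,R)$. Theorem 4 applies to all of them. Integrating Theorem 4(a) over these parameters, with $x_0=a_0$, proves the lower bound.

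For the upper bound, printing $z$ as a prefix is an enumerable union of finite systems of strict inequalities between computable functions of $\theta$. Hence $\mathrm{Vol}_{W,M}$ is a lower semicomputable semimeasure, and is $O(\mathbf M)$.

For Corollary 2, the chain rule identifies the sum up to time $n$ with
$$\mathbb E\ln\frac{\nu(z_{\le n})}{\mathrm{Vol}_{W,M}(z_{\le n})}.$$
Apply Theorem 1 and $\mathbf M\ge c\,2^{-K(\nu)}\nu$. The mistake bound follows from $1-q\le-\ln q$. ∎

### F.4 Proof of Theorem 3

Fix any $(B_1,b,B_2,R)$ from the set constructed in Section F.3. Take a program $\pi$ of length $m=K(f)+O(p)$, padded so that $m\ge p+C$. It counts its own length, reads $v$ from $y_2$ by $p$ comparisons, and prints $f(v)$.

The input is encoded by the point $y(v)$. Its first coordinate is the centre of $I_\pi$, its second is $\frac12+2^{-m}\sum_iv_i2^{-i}$, and the others equal $\frac12$. Put $r=2^{-m-p-2}$. The host has constant test outcomes on the cube of radius $r$ about $y(v)$, and prints $f(v)$ there.

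During its first $m$ steps, the host is still reading $\pi$. So $\Psi_m$ is defined on $I_\pi\times[0,1]^{k-1}$ and does not depend on $v$. The later stages move a point by at most $16^{-m}\le r/2$ in total. By Lemma 12, every $y_0$ within $r/4$ of $\Psi_m(y(v))$ therefore prints $f(v)$.

The points $y(v)$ depend affinely on $v$ and lie within $2^{-m}$ of one another. The bound on $D^2\Psi_m$ shows that $\Psi_m(y(v))$ differs from an affine function of $v$ by $O(4^{-m})\le r/8$. Consequently, there is a box of parameters $(A,a_0)$ with side $cr/(p+1)$ on which the network computes $f$ on every input.

The fraction $V$ of all parameters that compute $f$ thus satisfies
$$\ln(1/V)\le Cp\,(K(f)+p+\log M)+CW\log(WM).$$

We finish with the numerator and denominator argument used by Madhow and Wang (2026). A parameter with risk above $t$ interpolates with probability at most $e^{-tn}$. The interpolating set always has relative volume at least $V$. By Tonelli's theorem, the risk of $\hat\theta$ exceeds $t$ with probability at most $e^{-tn}/V$. Set this equal to $\delta$. ∎
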